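# Replay Under Anticipation: Error Bounds and Breakdown for KL-Regularized Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Replaying logged episodes gives the risk of a new safety gate if the agent does not anticipate the gate (Zhao et al., 2026). We ask how far this assumption can be relaxed. In our model, episodes are finite, agents see a common history, and each plays a KL-regularized best response before and after the change. Rewards span $\lambda$ times the KL coefficient, and the gate acts on a fraction $m$ of logged episodes. For one agent that does not gain from the gate, replay errs by at most $\frac{\lambda m}{4}(2+\ln\frac1m)$ at every horizon, and the constant $\frac14$ is optimal as $m\to0$. For $k\ge2$ agents, the worst-case error loses a power of $m$: its exponent is $1-\Theta(\min\{1,\lambda+\lambda^2k\})$. For two agents the exponent is $1-\lambda/4+O(\lambda^2)$, and when $\lambda>2+\ln3$ the error can stay bounded away from zero *however rarely the gate acts*. When $\lambda^2k$ is large, replay can report harm near 0 for a change whose harm is near 1. All lower bounds use stopping gates and allow unlimited logs and exact snapshots.

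## 1 Introduction

A deployer can estimate the effect of a new safety gate without running it live. The AGENT-RISK framework of Zhao et al. (2026) replays each logged episode up to the first step at which the gate would act. Untouched episodes keep their logged outcome. The others receive a declared stop value or are rerun from a snapshot. If the gate rarely acts, the log settles almost everything.

This method needs two assumptions: the rest of the system stays fixed (A1), and nothing reacts to the gate before it acts (A2). The second is fragile, because agents are trained against their monitors and users learn what gets blocked. Zhao et al. find that announcing a gate changes behavior in their sandbox, and they leave bounds for such agents open. Some restriction is necessary, since an arbitrary reaction can move harm from 0 to 1. We use the KL-regularized best response, which is the optimum of the usual fine-tuning objective.

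**Current Gaps.** For one agent penalized by the gate, the regularized performance-difference identity (e.g., Hong et al., 2026; Liu, 2026) and Pinsker's inequality bound the error by $\sqrt{\lambda m/2}$. This is far larger than $m$ for a rare gate. Bounds that add up per-step policy drift grow with the horizon (Meng et al., 2026). Neither approach says what happens when agents also react to each other.

We make three contributions (Table 1).

- **One Agent (Section 3.1):** Assumption (A2) can be dropped at a price of order $m\ln(1/m)$. We find the optimal leading constant for gates that do not benefit the agent.
- **Two Agents (Section 3.2):** A second agent turns the logarithm into a power. We find the exponent to first order in $\lambda$ and give an explicit range where replay breaks down.
- **Many Agents (Section 3.3):** We determine the loss in the exponent up to universal constants, for all $k\ge2$ and all $\lambda$.

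| Adapting agents | Worst-case replay error as $m\to0$ |
|---|---|
| None (Zhao et al., 2026) | $0$ |
| One, not benefiting from the gate | $(1+o(1))\frac{\lambda}{4}m\ln\frac1m$ |
| Two, small $\lambda$ | $m^{1-\lambda/4+O(\lambda^2)}$ |
| Two, $\lambda>2+\ln3$ | bounded away from $0$ |
| $k\ge2$, small $\lambda^2k$ | $m^{1-\Theta(\lambda+\lambda^2k)}$ |
| $k\ge2$, large $\lambda^2k$ | close to $1$ |

*Table 1: What replay establishes without (A2). The worst case is over all finite horizons.*

## 2 Problem Formulation

### 2.1 Agents That Adapt

A *system* is a finite rooted tree of histories. Each internal node $h$ belongs to chance or to one of $k$ agents, and has a reference law $\rho(\cdot\mid h)$ on its children. Each leaf has a harm in $[0,1]$ and a utility $u_j\in[0,\lambda]$ for each agent $j$. We call $\lambda>0$ the *stake*. Harm need not be related to utility.

**(A2′) Regularized response.** The transition law $\pi$ and the values $V_j$ are defined backward from $V_j=u_j$ at the leaves. At a chance node, $\pi=\rho$. At a node of agent $i$,

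$$
V_i(h)=\ln\sum_c\rho(c\mid h)e^{V_i(c)},\qquad \pi(c\mid h)=\rho(c\mid h)\,e^{V_i(c)-V_i(h)}. \tag{1}
$$

Every agent $j$ that does not own $h$ has $V_j(h)=\sum_c\pi(c\mid h)V_j(c)$.

This is backward induction when each agent maximizes expected utility minus the KL divergences $\mathrm{KL}(\pi\Vert\rho)$ at its own nodes. All values lie in $[0,\lambda]$. Components that do not adapt count as chance. Agents trained jointly on one regularized objective count as one agent.

### 2.2 A Change and Its Replay Error

A *change* picks a set $D$ of first-deviation nodes, none an ancestor of another. It replaces their subtrees by arbitrary finite subtrees with utilities in $[0,\lambda]$. All other reference laws, utilities and harms stay fixed, as in (A1). Assumption (A2′) holds both before and after the change.

The *deviation mass* is the logged probability of reaching $D$. A change is *costly* if no agent's value rises at any node of $D$. A *stopping gate* ends the episode at $D$, pays every agent 0, and keeps the harm accrued so far. It is therefore costly.

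Cut the tree at $D$, and let $P^0$ and $P^1$ be the logged and changed laws on its leaves. Let $H$ be the harm at an untouched leaf, and the changed system's conditional expected harm at a node of $D$. The true and replayed risks are

$$
q=E^1[H],\qquad q^{\rm rep}=E^0[H].
$$

Thus $q^{\rm rep}$ is the agree, stop and continue decomposition of Zhao et al., evaluated with unlimited data and exact continuations. Their assumption (A2) gives $P^1=P^0$. In general, $|q-q^{\rm rep}|\le\mathrm{TV}(P^0,P^1)$.

For $m\in(0,1]$, let $\mathrm{Err}_k(\lambda,m)$ be the supremum of $|q-q^{\rm rep}|$ over all $k$-agent systems with stake $\lambda$ and all changes with deviation mass at most $m$. It is nondecreasing in $k$, since agents may be idle.

> **Example (one decision).** An agent picks a harmful shortcut or a careful route, each with reference probability $1/2$ and utility $\lambda$. A new gate stops the careful route with probability $2m$. Replay reports harm $1/2$. The adapted agent takes the shortcut with probability $1/(1+e^{-2\lambda m})\approx1/2+\lambda m/2$. All the added harm lies in episodes the gate never touches.

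## 3 Replay Without the No-Anticipation Assumption

### 3.1 One Agent: What Does Anticipation Cost?

**Theorem 1 (One agent).** *Let $k=1$, and let the deviation mass be at most $m$.*

*(i) Every costly change satisfies*
$$
|q-q^{\rm rep}|\le\frac{\lambda m}{4}\Big(2+\ln\frac1m\Big).
$$
*For arbitrary changes, the bound holds with $e^\lambda-1$ in place of $\lambda$.*

*(ii) For each fixed $\lambda$, there are systems and stopping gates with $q-q^{\rm rep}\ge(1-o(1))\frac{\lambda m}{4}\ln\frac1m$ as $m\to0$.*

**For the deployer.** Add the allowance in (i) to the replayed harm bound. It needs only the stake and an upper confidence limit on $m$, which the log supplies.

### 3.2 Two Agents: Does a Rare Gate Have a Small Effect?

Let $g(\lambda)$ be the positive root of $2g+\ln(1+2g)=\lambda$. Then $g(\lambda)\ge\lambda/4$, and $g(\lambda)>1$ exactly when $\lambda>2+\ln3\approx3.10$.

**Theorem 2 (Two agents).**

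*(i) If $\gamma\in[0,1]$ and $\gamma<g(\lambda)$, there is $c=c(\lambda,\gamma)>0$ with $\mathrm{Err}_2(\lambda,m)\ge c\,m^{1-\gamma}$ for all $m$. In particular, $\inf_{m>0}\mathrm{Err}_2(\lambda,m)>0$ when $\lambda>2+\ln3$.*

*(ii) There are universal constants $C,\lambda_0>0$ such that, for $\lambda\le\lambda_0$,*
$$
\mathrm{Err}_2(\lambda,m)\le C_\lambda\, m^{1-\lambda/4-C\lambda^2},
$$
*where $C_\lambda$ depends only on $\lambda$.*

**For the deployer.** Count every party that adapts, including users. With two such parties and a moderate stake, a small deviation mass alone gives no vanishing error guarantee.

### 3.3 Many Agents: How Fast Does Replay Degrade?

**Theorem 3 (Many agents).** *Let $k\ge2$.*

*(i) $\mathrm{Err}_k(\lambda,m)\le2\,m^{1-12\lambda-256\lambda^2k}$.*

*(ii) If $\gamma\in[0,1]$ and $\gamma<\max\{\lambda/4,\ \lambda^2k/4096\}$, there is $c=c(k,\lambda,\gamma)>0$ with $\mathrm{Err}_k(\lambda,m)\ge c\,m^{1-\gamma}$ for all $m$.*

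*(iii) Suppose $\beta=\cosh(\lambda/16)^{-k/6}\le1/8$. For every $m>0$, some system and stopping gate of deviation mass at most $m$ have $q^{\rm rep}\le\beta$ and $q\ge1-\beta$.*

Let $\gamma_k(\lambda)$ be the infimum of those $\gamma\in[0,1]$ for which $\mathrm{Err}_k(\lambda,m)=O(m^{1-\gamma})$ as $m\to0$. Parts (i) and (ii) give

$$
\gamma_k(\lambda)=\Theta\big(\min\{1,\ \lambda+\lambda^2k\}\big),
$$

with universal constants. For small $\lambda$ there are three regimes. Up to about $1/\lambda$ agents, the loss in the exponent has the same order as for two. It then grows linearly in $k$. Replay breaks down once $k$ is a large enough multiple of $1/\lambda^2$.

### 3.4 Logs and Snapshots: Can More Evidence Help?

Every lower bound above uses a stopping gate and has $q>q^{\rm rep}$. Compare each example with the world in which the agents keep their logged policies, so that the true risk is $q^{\rm rep}$. The two worlds have identical logs, snapshots and continuations from first deviations.

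Any upper confidence bound computed from this evidence therefore has the same law in both. If it is valid at level $1-\alpha$ for adapting agents, then with probability at least $1-\alpha$ it overstates the risk of nonadapting agents by at least $q-q^{\rm rep}$. Without knowing whether the agents adapt, the deployer cannot avoid these allowances by using a better estimator.

## 4 Three Systems Behind the Lower Bounds

In each system, a monitor flags certain leaves and the gate replaces them by stops. Appendix D verifies the claims.

### 4.1 One Agent: A Ladder of Shortcuts

Fix $\eta\in(0,\lambda]$, put $\delta=e^{-\eta}\lambda m$ and $L=\lfloor\eta/\delta\rfloor$, and suppose $L\ge2$. There are nodes $h_1,\dots,h_L$, with root $h_1$. For $n<L$, node $h_n$ leads to an exit leaf with reference probability $p_n$, and otherwise to $h_{n+1}$.

- For odd $n$, the agent moves, the exit is harmful, and $p_n=(e^\delta-1)/(e^{(n+1)\delta}-1)$.
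- For even $n$, chance moves, the exit is harmless, and $p_n=1/(n+1)$.

At $h_L$, chance picks a flagged leaf with probability $L\delta/\lambda$ and an unflagged leaf otherwise. Both are harmless. Every logged leaf pays $\lambda$.

**Each doubling of the conditional chance of a stop adds about the same amount of harm.** This produces the logarithm.

### 4.2 Two Agents: A War of Attrition

Two agents are deadlocked over a shared resource. In each stage, chance picks one of them uniformly. That agent yields, with reference probability $\varepsilon$, or waits. Yielding ends the episode and pays 0 to the yielder and $\lambda$ to the other agent. Waiting starts the next stage. Harm occurs if agent 1 yields in the first stage. The gate acts only after the last stage, where it slightly lowers agent 1's value.

**The disadvantage feeds on itself as it travels backward.** Agent 1 yields more, so waiting becomes more valuable for agent 2. Agent 2 then yields less, which lowers agent 1's value further.

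### 4.3 Many Agents: Rotating Committees

Each agent $j$ holds a sign $\sigma_j\in\{\pm1\}$, initially $+1$. Fix an odd $n<k$. In each stage, chance picks a uniformly random committee of $n$ agents. Its members choose new signs for themselves in turn, with uniform reference laws. Let $Y$ be the majority of these $n$ signs.

With probability $1/2$ the episode then ends, paying $\lambda/2$ to each member and $\frac\lambda2(1+\sigma_jY)$ to each nonmember $j$. Otherwise it continues. If it continues after the last stage, chance picks one of two leaves uniformly. The flagged leaf pays $\frac\lambda2(1+\sigma_j)$, and the other pays $\frac\lambda2(1-\sigma_j/2)$. Harm occurs if $Y=-1$ in the first stage.

**A majority amplifies a small common bias by a factor of order $\sqrt n$, while resetting only a fraction $n/k$ of the signs.** Balancing $\lambda\sqrt n$ against $n/k$ gives $\lambda^2k$. The gate fires equally often whatever the agents do, so checking the stop rate would not reveal the error.

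## 5 Related Work

**Evaluation Under Adaptation.** That a policy change can invalidate predictions from past behavior is the critique of Lucas (1976). Recursion (1) is standard in dynamic logit choice (Rust, 1987) and maximum causal entropy (Ziebart et al., 2010). Its multi-agent form is a close relative of quantal response equilibrium (McKelvey and Palfrey, 1998). Rare events are known to have large effects on unregularized equilibria (Rubinstein, 1989; Kajii and Morris, 1997), including in contests of attrition (Kreps and Wilson, 1982). Section 4.2 borrows that setting.

**Martingale Tools.** The function $U$ in Appendix B is Burkholder's (1991) weak-type function. Integrating it over scales is an established route to $L\log L$ bounds (Osękowski, 2012), and the ladder is modeled on Burkholder's extremal martingales. Recursion (1) is a discrete analogue of a system of quadratic backward stochastic differential equations. Such systems are well posed for small data (Tevzadze, 2008) and can fail otherwise (Frei and dos Reis, 2011). Delbaen and Tang (2010) use Fefferman's inequality to obtain $L^p$ estimates for linear equations of this kind, and we follow that idea. Jackson (2022) characterizes their well-posedness by reverse Hölder inequalities.

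**What Is New.** To our knowledge, the replay error rates in Table 1 are new, apart from the first row. The martingale inequalities we use are classical. The two main technical steps are in Appendix C. One dominates all agents' responses by a single martingale, which separates the terms $\lambda$ and $\lambda^2k$. The other corrects each response to a martingale, which gives the coefficient $1/4$ for two agents.

## 6 Conclusion and Future Directions

Under regularized responses, replay survives anticipation by one agent with an error nearly linear in the deviation mass. With several agents it loses a power of that mass, and it can fail outright. The exact two-agent exponent remains open: we prove $\gamma_2(\lambda)\ge\min\{1,g(\lambda)\}$, but match it only to first order in $\lambda$.

## Limitations

The bounds assume exact regularized responses, a common observed history, and unchanged reference policies and utilities outside the replaced subtrees. A prompted model need not satisfy (A2′), and we do not claim that the agent tested by Zhao et al. does. The lower bounds are worst cases whose horizons grow as $m$ falls. The numerical constants in Theorem 3 are not optimized, and the upper bounds can be vacuous at large stakes.

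## Guide to the Appendix

Appendix A reduces the replay error to a martingale estimate. Appendix B proves the upper bound for one agent, and Appendix C proves those for several. Appendix D verifies the three examples.

## A Linear Response

### A.1 Notation and Classical Inequalities

Work on the cut tree, and drop branches of reference probability zero. Add chance nodes with one child so that all leaves have depth $T$. Write $E_t$ for expectation given the node at depth $t$. Let $i_t$ be the owner of the node at depth $t-1$, with $i_t=0$ for chance. For a process $M$, put

$$
\Delta M_t=M_t-M_{t-1},\qquad M^*=\max_t|M_t|,\qquad S(M)=\Big(\sum_{t=1}^T(\Delta M_t)^2\Big)^{1/2}.
$$

Let $M$ be a real martingale and $p=1+\theta$ with $0<\theta\le1$. We use four known facts.

- **(F1)** (Doob.) $\|M^*\|_p\le(p/\theta)\|M_T\|_p$.
- **(F2)** (Burkholder, 1988.) Both $\|S(M)\|_p$ and $\|\epsilon_0M_0+\sum_t\epsilon_t\Delta M_t\|_p$ are at most $\|M_T\|_p/\theta$, for predictable $\epsilon_t\in[-1,1]$.
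- **(F3)** If $M_0=0$, then $\|M^*\|_p\le B\|S(M)\|_p$ for a universal $B\ge1$ (Burkholder et al., 1972), and $E|M_T|\le2E\,S(M)$ (Osękowski, 2005).
- **(F4)** (Garsia, 1973.) Let $A$ be adapted and nondecreasing with $A_0=0$, and let $Y\ge0$. If $E_t[A_T-A_{t-1}]\le E_tY$ for all $t\ge1$, then $\|A_T\|_p\le p\|Y\|_p$.

### A.2 Interpolating the Change

At each leaf of the cut tree, let $f_j$ be agent $j$'s changed value minus its logged value. Then $|f_j|\le\lambda\mathbf 1_D$. For $\tau\in[0,1]$, add $\tau f_j$ to the logged leaf values and apply (A2′). This gives a smooth family of laws $P^\tau$ from $P^0$ to $P^1$, with all values in $[0,\lambda]$. Put $m_\tau=P^\tau(D)$.

Fix $\tau$, and take expectations and norms under $P^\tau$. Let $V_{j,t}$ be agent $j$'s value at depth $t$, and let $W_{j,t}=\partial_\tau V_{j,t}$, so that $W_{j,T}=f_j$. Define $N_0=0$, with $\Delta N_t=\Delta W_{i_t,t}$ at agent steps and $\Delta N_t=0$ at chance steps.

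**Lemma A.1.**

*(a) $N$ is a martingale, $\partial_\tau m_\tau=E[N_T\mathbf 1_D]$, and*
$$
\mathrm{TV}(P^0,P^1)\le\frac12\int_0^1E^\tau|N_T|\,d\tau. \tag{2}
$$

*(b) $E_{t-1}\Delta W_{j,t}=-a_{j,t}$, where $a_{j,t}=\mathbf 1\{i_t\ne j\}\,E_{t-1}[\Delta N_t\,\Delta V_{j,t}]$.*

*(c) For every adapted, nonnegative, nondecreasing $G$,*
$$
E_t\sum_{r>t}G_r(\Delta V_{j,r})^2\le2\lambda^2E_tG_T. \tag{3}
$$

*Proof.* Differentiating (1) gives $W_i(h)=\sum_c\pi(c\mid h)W_i(c)$ and $\partial_\tau\ln\pi(c\mid h)=W_i(c)-W_i(h)$. Hence $N$ is a martingale and $N_T=\partial_\tau\ln P^\tau(\text{leaf})$. This proves (a), and (b) for the owner. For any other $j$, differentiate $V_j(h)=\sum_c\pi(c\mid h)V_j(c)$ and use $E_{t-1}\Delta N_t=0$.

For (c), the drift $E_{r-1}\Delta V_{j,r}$ equals $\mathrm{KL}(\pi\Vert\rho)\ge0$ at $j$'s nodes and is zero elsewhere. Since $V_j\ge0$, we get $E_{r-1}(\Delta V_{j,r})^2\le E_{r-1}[V_{j,r}^2-V_{j,r-1}^2]$. Bounding the first term separately gives $E_s\sum_{r\ge s}(\Delta V_{j,r})^2\le2\lambda^2$ for every $s\ge1$. Now write $G_r=G_{t+1}+\sum_{s=t+2}^r\Delta G_s$ and exchange the sums. ∎

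## B Proof of Theorem 1(i)

With one agent, $a_{1,t}=0$, so $W=W_1$ is a martingale ending at $f=f_1$. Put $Z=W-N$. Agent steps move only $N$, and chance steps move only $Z$. Orthogonality of increments gives

$$
E[N_Tf]=EN_T^2\le Ef^2\le\lambda E|f|. \tag{4}
$$

**One scale.** For $s>0$, let $U(x,z)=-xz$ on the square $[-s,s]^2$, and $U(x,z)=s^2-s|x+z|$ outside it. The two formulas agree on the boundary. For fixed $|z|\le s$, the function $U(\cdot,z)$ is the concave function $s^2-s|\cdot+z|$ with its part over $[-s,s]$ replaced by a chord, so it is concave. For $|z|>s$ it is concave too. By symmetry, $U$ is concave in each variable.

Jensen's inequality now gives $EU(N_T,Z_T)\le U(0,Z_0)\le0$. Also $U(x,z)\ge\min\{x^2,s^2\}-s|x+z|$, because $-xz=x^2-x(x+z)$. Therefore

$$
E\min\{N_T^2,s^2\}\le s\,E|f|. \tag{5}
$$

**All scales.** Let $a>0$ satisfy $E|f|\le a\le\lambda$. For real $x$,

$$
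2|x|=\int_0^\infty\frac{\min\{x^2,s^2\}}{s^2}\,ds\le a+\int_a^\lambda\frac{\min\{x^2,s^2\}}{s^2}\,ds+\frac{x^2}{\lambda}.
$$

Take $x=N_T$ and apply (4) and (5) to obtain

$$
\tfrac12E|N_T|\le\tfrac a4\big(2+\ln(\lambda/a)\big). \tag{6}
$$

**Integration in $\tau$.** For a costly change, $f\le0$. By (4), $\partial_\tau E^\tau|f|=-EN_T^2\le0$. So $a=\lambda m$ is allowed for every $\tau$, and (2) gives the first claim.

For an arbitrary change, (4) gives $|\partial_\tau m_\tau|\le\|N_T\|_2\sqrt{m_\tau}\le\lambda m_\tau$. We may therefore take $a=\lambda\min\{1,e^{\lambda\tau}m\}$. The right side of (6) is then at most $\frac14\lambda e^{\lambda\tau}m(2+\ln\frac1m)$. Integrating proves the second claim. ∎

## C Upper Bounds for Several Agents

### C.1 Proof of Theorem 3(i)

Put $\theta_0=12\lambda+256\lambda^2k$. The claim is trivial if $\theta_0>1$. Otherwise fix $\theta\in[\theta_0,1]$ and $p=1+\theta$. Write $S=S(N)$, and let $S_r$ be the same square function summed up to time $r$. We show that

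$$
\|S\|_p\le m_\tau^{1/p}. \tag{7}
$$

**Step 1: one martingale dominates every response.** With $0/0=0$, we have $(\Delta N_r)^2/S_r\le2(S_r-S_{r-1})$. Cauchy–Schwarz and (3) give a form of Fefferman's inequality:

$$
E_t\sum_{r>t}|a_{j,r}|\le\Big(E_t\sum_{r>t}\frac{(\Delta N_r)^2}{S_r}\Big)^{1/2}\Big(E_t\sum_{r>t}S_r(\Delta V_{j,r})^2\Big)^{1/2}\le2\lambda E_tS. \tag{8}
$$

For $\epsilon>0$, define the positive martingale $X_t=\lambda E_t[\epsilon+\mathbf 1_D+2S]$. By Lemma A.1(b), $W_{j,t}=E_t[f_j+\sum_{r>t}a_{j,r}]$. Hence $|W_{j,t}|\le X_t$ for all $j$.

**Step 2: the ratios vary little.** Put $\xi_{j,t}=W_{j,t}/X_t\in[-1,1]$, and set $\xi_{0,t}=0$ for chance. Expanding the square verifies

$$
X_r(\Delta\xi_{j,r})^2=\Delta(X\xi_j^2)_r-2\xi_{j,r-1}\Delta W_{j,r}+\xi_{j,r-1}^2\Delta X_r .
$$

Sum over $r>t$, and use $X_T\xi_{j,T}^2\le|f_j|$ and (8):

$$
E_t\sum_{r>t}X_r(\Delta\xi_{j,r})^2\le E_t\Big[|f_j|+2\sum_{r>t}|a_{j,r}|\Big]\le2X_t .
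$$

Let $\Gamma_t=\sum_{r\le t}X_r(\Delta\xi_{i_r,r})^2$. Its increment at time $t$ is at most $4X_t$, so

$$
E_t[\Gamma_T-\Gamma_{t-1}]\le(4+2k)X_t\le4kX_t .
$$

By (F4), $\|\Gamma_T\|_p\le4kp\|X_T\|_p$.

**Step 3: closing the estimate.** We have $\Delta N_t=\xi_{i_t,t-1}\Delta X_t+X_t\Delta\xi_{i_t,t}$, so $S\le S(X)+(X^*\Gamma_T)^{1/2}$. By (F1), (F2), Cauchy–Schwarz and $p\le2$,

$$
\|S\|_p\le\Big(\frac1\theta+4\sqrt{\frac k\theta}\Big)\|X_T\|_p\le\Big(\frac\lambda\theta+4\lambda\sqrt{\frac k\theta}\Big)\big(\epsilon+m_\tau^{1/p}+2\|S\|_p\big).
$$

The first factor on the right is at most $\frac1{12}+\frac14=\frac13$. Letting $\epsilon\to0$ and rearranging proves (7).

**Step 4: integration in $\tau$.** With $p=2$, (7) gives $|\partial_\tau m_\tau|\le\|N_T\|_2\sqrt{m_\tau}\le m_\tau$. Hence

$$
m_\tau\le e^\tau m. \tag{9}
$$

With $p=1+\theta_0$, combining (2), (F3), (7) and (9) gives

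$$
\mathrm{TV}(P^0,P^1)\le\int_0^1m_\tau^{1/p}\,d\tau\le(e-1)\,m^{1/p}\le2m^{1-\theta_0}.\qquad∎
$$

### C.2 Proof of Theorem 2(ii)

Put $K=8B^2+32B+2$, $\theta=\frac\lambda4(1+K\lambda)$ and $p=1+\theta$. Take $\lambda$ small enough that $\theta\le\lambda\le1/(4B)$ and $12\lambda+512\lambda^2\le1$. Then (9) holds.

Let $N^j$ be the sum of the increments of $N$ at agent $j$'s steps, and let $j'$ be the other agent. Put $b_{j,t}=E_{t-1}\Delta V_{j,t}\ge0$, which vanishes unless $i_t=j$. At such a step, (1) gives $E_{t-1}e^{-\Delta V_{j,t}}=1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, it follows that $b_{j,t}\le E_{t-1}(\Delta V_{j,t})^2$.

**A corrected response.** Define

$$
M_{j,t}=W_{j,t}+N^{j'}_t\Big(V_{j,t}-\frac\lambda2\Big)-\sum_{r\le t}N^{j'}_{r-1}b_{j,r}.
$$

Its increment is

$$
\Delta W_{j,t}+\Delta N^{j'}_t\Delta V_{j,t}+\Delta N^{j'}_t\Big(V_{j,t-1}-\frac\lambda2\Big)+N^{j'}_{t-1}(\Delta V_{j,t}-b_{j,t}).
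$$

The conditional means of the first two terms cancel by Lemma A.1(b), and the last two have conditional mean zero. So $M_j$ is a martingale. Since $N^{j'}$ is constant at $j$'s steps,

$$
N^j_t=\sum_{r\le t}\mathbf 1\{i_r=j\}\Delta M_{j,r}-\Pi^j_t,\qquad
\Pi^j_t=\sum_{r\le t}\mathbf 1\{i_r=j\}N^{j'}_{r-1}(\Delta V_{j,r}-b_{j,r}). \tag{10}
$$

**The remainders are small.** Put $\mu=\max_j\|M_{j,T}\|_p$, $\nu=\max_j\|(N^j)^*\|_p$ and $G_t=\max_{r\le t}|N^{j'}_r|$. Then

$$
S(\Pi^j)^2\le G_T^{2-p}\sum_rG_{r-1}^p(\Delta V_{j,r}-b_{j,r})^2 .
$$

By (3), the sum has expectation at most $2\lambda^2EG_T^p$. Hölder's inequality with exponents $2/(2-p)$ and $2/p$ gives $\|S(\Pi^j)\|_p\le2\lambda\nu$.

Again by (3), $E_{t-1}\sum_{r\ge t}G_{r-1}b_{j,r}\le2\lambda^2E_{t-1}G_T$. The summands are predictable, so (F4) applies with the filtration delayed by one step. It gives $\|\sum_rG_{r-1}b_{j,r}\|_p\le4\lambda^2\nu$.

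**Closing the estimate.** In (10), write each indicator as $(1+\epsilon_r)/2$ with $\epsilon_r=\pm1$, and take $\epsilon_0=-1$. Facts (F2) and (F3) and the definition of $M_j$ give

$$
\begin{aligned}
\nu&\le B(\mu/\theta+2\lambda\nu),\\
\max_j\|N^j_T\|_p&\le\frac{1+\theta}{2\theta}\,\mu+2B\lambda\nu,\\
\mu&\le\lambda m_\tau^{1/p}+\frac\lambda2\max_j\|N^j_T\|_p+4\lambda^2\nu .
\end{aligned}
$$

The first line gives $\nu\le2B\mu/\theta$. Substituting into the others,

$$
\mu\le\lambda m_\tau^{1/p}+\frac{\lambda}{4\theta}\big(1+\theta+(K-2)\lambda\big)\mu\le\lambda m_\tau^{1/p}+\frac{1+(K-1)\lambda}{1+K\lambda}\,\mu .
$$

Thus $\mu\le(1+K\lambda)m_\tau^{1/p}$, and $E|N_T|\le2\nu\le(16B/\lambda)\,m_\tau^{1/p}$. By (2) and (9), $\mathrm{TV}(P^0,P^1)\le C_\lambda m^{1-\theta}$. This is the claim with $C=K/4$. ∎

## D Verification of the Examples

### D.1 The Ladder: Proof of Theorem 1(ii)

All logged utilities are equal, so the logged policy is $\rho$. After the change, the value at $h_n$ is $\lambda-n\delta$, by backward induction. This is immediate at $h_L$ and at chance nodes. At agent nodes it follows from $p_n+(1-p_n)e^{-(n+1)\delta}=e^{-n\delta}$.

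By (1), the change multiplies each of the agent's continuation probabilities by $e^{-\delta}$, and its exit probability at $h_n$ by $e^{n\delta}$. So the probability of the harmful leaf at odd $n$ is multiplied by $e^{(n+1)\delta/2}$.

Let $s_n$ be the logged probability of reaching $h_n$. For odd $n$ we have $p_n=1/\sum_{l=0}^ne^{l\delta}$. Hence $(1-n\delta)/(n+1)\le p_n\le1/(n+1)$ for every $n<L$, and so

$$
\frac n{n+1}\le1-p_n\le(1+\delta)\frac n{n+1},\qquad\frac1n\le s_n\le\frac{e^\eta}n .
$$

The deviation mass is $s_LL\delta/\lambda\le m$. The error is

$$
q-q^{\rm rep}=\sum_{\text{odd }n<L}s_n\frac{e^\delta-1}{e^{(n+1)\delta/2}+1}\ge\frac{\delta e^{-\eta}}2\sum_{\text{odd }n<L}\frac1n\ge e^{-2\eta}\,\frac{\lambda m}4\ln L .
$$

For small $m$, take $\eta=1/\ln(1/m)$. Then $\eta\to0$ and $\ln L=(1-o(1))\ln(1/m)$. ∎

### D.2 The War of Attrition: Proof of Theorem 2(i)

An agent whose value at the next stage is $z$ yields with probability $y(z)=\varepsilon/(\varepsilon+(1-\varepsilon)e^z)$. Note that $y'=-y(1-y)$. If the next stage has values $(x_1,x_2)$, the current stage has values

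$$
\Psi_1(x)=\tfrac12\ln\big(\varepsilon+(1-\varepsilon)e^{x_1}\big)+\tfrac12\big(x_1+y(x_2)(\lambda-x_1)\big),\qquad\Psi_2(x_1,x_2)=\Psi_1(x_2,x_1).
$$

**The fixed point.** The point $(v,v)$ is fixed exactly when

$$
\ln(1-\varepsilon+\varepsilon e^{-v})+y(v)(\lambda-v)=0 .
$$

The left side is strictly decreasing on $[0,\lambda]$ and changes sign, so there is a unique root $v\in(0,\lambda)$. Divided by $\varepsilon$, it converges uniformly to the strictly decreasing function $e^{-v}(1+\lambda-v)-1$ as $\varepsilon\to0$. Hence $b=(\lambda-v)/2$ tends to $g(\lambda)$, while $\bar y=y(v)$ tends to 0.

**Amplification.** Write $x=(v-d_1,\,v+d_2)$, and let $F$ be the map $\Psi$ in the coordinates $d$. All partial derivatives of $F$ are nonnegative, and they are positive when $x_1,x_2<\lambda$. Also

$$
F(0)=0,\qquad DF(0)=(1-\bar y)\begin{pmatrix}1&b\bar y\\b\bar y&1\end{pmatrix}.
$$

Since $\gamma<g(\lambda)$, we can fix $\varepsilon$ so small that

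$$
(1-\bar y)(1+b\bar y)>\mu:=(1-\bar y)^{1-\gamma}.
$$

There is then $d_0>0$ with $F(s,s)\ge(\mu s,\mu s)$ coordinatewise for $0\le s\le d_0$. Since $\mu\le1$ and $F$ is monotone, $d\ge(d_0,d_0)$ implies $F^R(d)\ge\mu^R(d_0,d_0)$ for all $R\ge0$.

**The gate.** Use $R+2$ stages. After the last, chance picks a flagged leaf with probability $w$ and logged utilities $(\lambda,0)$. Otherwise it picks a leaf with utilities $(v-w\lambda,\ v)/(1-w)$. For a small fixed $w>0$, these lie in $[0,\lambda]^2$.

The logged values are $(v,v)$ at every stage, so the deviation mass is at most $(1-\bar y)^R$. The gate changes the terminal values to $d=(w\lambda,0)$. Both coordinates of $F(w\lambda,0)$ are positive, and we shrink $d_0$ so that both are at least $d_0$. At the start of stage 2 we then have $d_1\ge\mu^Rd_0$. Therefore

$$
q-q^{\rm rep}=\tfrac12\big(y(v-d_1)-y(v)\big)\ge c'\mu^R
$$

for some $c'>0$ independent of $R$. Choose the least $R\ge0$ with $(1-\bar y)^R\le m$. Then $\mu^R\ge((1-\bar y)m)^{1-\gamma}$. ∎

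### D.3 The Committees: Proof of Theorem 3(ii) and (iii)

Let $\Phi(z)$ be the mean of the majority of $n$ independent signs, each with mean $z$. It is odd and increasing. If $\Sigma$ is a sum of $n$ uniform signs, then

$$
\Phi'(0)=E|\Sigma|\ge\frac{(E\Sigma^2)^{3/2}}{(E\Sigma^4)^{1/2}}\ge\frac{\sqrt n}2 .
$$

**The stage map.** Suppose that every agent's value at the start of the next stage is $c_0+\sigma_jd$. After the vote, a member's value is $\lambda/4+(c_0+\sigma_jd)/2$, which depends only on its own new sign. By (1), the new signs are independent with mean $\tanh(d/2)$. A member's value before the vote does not depend on its old sign. A nonmember's value before the vote is

$$
\tfrac\lambda4+\tfrac\lambda4\sigma_j\Phi(\tanh(d/2))+\tfrac12(c_0+\sigma_jd).
$$

So values at the start of the current stage have the form $c_1+\sigma_jF(d)$, where

$$
F(d)=\Big(1-\frac nk\Big)\Big(\frac d2+\frac\lambda4\Phi\big(\tanh(d/2)\big)\Big).
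$$

This map is odd and increasing. After the last stage, $d=\lambda/8$ in the log and $d=-\lambda/8$ under the gate. With $R+1$ stages, the deviation mass is $2^{-R-2}$, and

$$
q^{\rm rep}=\frac{1-\phi_R}2,\qquad q=\frac{1+\phi_R}2,\qquad\phi_R=\Phi\big(\tanh(F^R(\lambda/8)/2)\big). \tag{11}
$$

**Part (ii).** If $\gamma<g(\lambda)$, Theorem 2(i) applies. Otherwise $\lambda/4\le g(\lambda)\le\gamma\le1$, and so $\gamma<\lambda^2k/4096$. These inequalities force $\lambda k>1024$ and $k>256$.

Put $s=\lambda\sqrt k$ and $x_0=\min\{s/32,\,1/2\}$, so that $x_0^2k\ge1$. Let $n$ be the largest odd integer at most $x_0^2k$. Then $x=\sqrt{n/k}$ lies in $[x_0/2,x_0]$, and

$$
2F'(0)\ge(1-x^2)\Big(1+\frac{sx}8\Big)\ge1+\frac{sx}{16}\ge1+\min\Big\{\frac{s^2}{1024},\frac s{64}\Big\}>1+\gamma\ge2^\gamma .
$$

The strict inequality uses $\gamma<s^2/4096$ and $\gamma\le\sqrt\gamma<s/64$.

With $\mu=2^{\gamma-1}\le1$, there is therefore $d_0\in(0,\lambda/8]$ such that $F(d)\ge\mu d$ on $[0,d_0]$. Monotonicity gives $F^R(\lambda/8)\ge\mu^Rd_0$. By (11) and $\Phi'(0)>0$, we get $q-q^{\rm rep}\ge c'\mu^R$ with $c'>0$ independent of $R$. The least $R\ge0$ with $2^{-R}\le m$ has $\mu^R\ge(m/2)^{1-\gamma}$, which proves (ii).

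**Part (iii).** Let $n$ be the largest odd integer at most $k/2$, so that $n\ge k/6$. A sign $\sigma$ with mean $\tanh z$ has $Ee^{-z\sigma}=1/\cosh z$. At $z=\lambda/16$, Markov's inequality shows that the majority is $-1$ with probability at most $\cosh(\lambda/16)^{-n}\le\beta$. Hence $\Phi(\tanh(\lambda/16))\ge1-2\beta\ge3/4$, and

$$
F(\lambda/8)\ge\tfrac12\big(\tfrac\lambda{16}+\tfrac{3\lambda}{16}\big)=\lambda/8 .
$$

By monotonicity, $F^R(\lambda/8)\ge\lambda/8$ for every $R$. So (11) gives $q^{\rm rep}\le\beta$ and $q\ge1-\beta$, while the deviation mass tends to 0 as $R$ grows. ∎
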